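# Infinite-Armed Bandits meet Cumulative Prospect Theory: Noiseless Rates and the Price of Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy pulls are needed to estimate the cumulative prospect theory (CPT) value of the reservoir of an infinite-armed bandit. Earlier guarantees concern particular functionals and mostly require a regular density. We show that, for every continuous weight function and every reservoir on $[0,1]$, noise costs only logarithmic factors: $\mathcal O(n\log^8 n)$ pulls attain, up to a constant, the minimax error of $n$ noiseless samples.

Our estimator accepts biased inputs, so it can be nested. For planning over a fixed horizon $H$ with recursive CPT values, an arbitrary state space and an $\alpha$-Hölder weight, it reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}(\varepsilon^{-2-H(2/\alpha-2)})$ simulator calls. We prove that this exponent is optimal for every $\alpha$ and $H$. For Lipschitz weights, and for the Tversky–Kahneman weights with their fitted parameters, the exponent is $2$ at every horizon.

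## 1 Introduction

A labor platform may want to assess its pool of workers, and a company may want to assess how a product serves its users. In both cases the population is effectively infinite, and the quality of one member is revealed only through repeated noisy trials. The infinite-armed bandit [1] models this situation. Each arm has a mean drawn from an unknown *reservoir* $F$, and the learner chooses between trying a new arm and pulling an old one.

The average of $F$ is often a poor summary, because people give extra weight to rare outcomes. CPT [2] describes this by passing tail probabilities through a weight function $w$. The weights used in practice are neither convex nor concave and have infinite slope at the endpoints. Some, such as Prelec's [3], are not even Hölder continuous.

With exact samples, the CPT value is estimated by weighting order statistics, and an $\alpha$-Hölder weight needs $\mathcal O(\varepsilon^{-2/\alpha})$ samples [4, 5]. Kunisetty and Ghosh [6] bring this estimator to matching markets and make it robust to corrupted rewards. In a reservoir, however, *every* sample is corrupted, and reducing its error to $\varepsilon$ takes $\varepsilon^{-2}$ pulls. The plug-in estimator therefore costs about $\varepsilon^{-2-2/\alpha}$.

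Better rates are known for special functionals. Wang et al. [7] give $\tilde{\mathcal O}(\varepsilon^{-2.5})$ for the median and the trimmed mean of a regular reservoir. Giles and Haji-Ali [8] give $\tilde{\mathcal O}(\varepsilon^{-2})$ for a tail probability and for conditional value-at-risk (CVaR) under a density bound. Neither approach covers general weights or general reservoirs. This leaves the following question open:

*Can every CPT value of an arbitrary reservoir be estimated from noisy pulls as cheaply as from exact samples?*

We show that it can, up to logarithmic factors. We then determine what happens when the arms are themselves CPT problems, as they are in risk-sensitive planning.

### 1.1 Summary of Contributions

Section 3 gives an algorithm for all continuous weights (Theorem 1) and a lower bound that holds even without noise (Theorem 2). Both are expressed through the same modulus of continuity of $w$.

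Section 4 treats recursive CPT values over $H$ steps. We obtain the exponent $2+H(2/\alpha-2)$ in Theorem 3. For each $\alpha<1$, Theorem 4 constructs a single weight for which this exponent is necessary at every horizon.

The table omits logarithmic factors. Its entries for this paper are optimal, in the last row for the worst weight of the class.

| Weight | Reservoir: plug-in bound | Reservoir: this paper | Horizon $H$: plug-in bound | Horizon $H$: this paper |
|---|---|---|---|---|
| Lipschitz | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2H}$ | $\varepsilon^{-2}$ |
| Tversky–Kahneman, $\nu\in[\frac12,1]$ | $\varepsilon^{-2-2/\nu}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2H/\nu}$ | $\varepsilon^{-2}$ |
| $\alpha$-Hölder | $\varepsilon^{-2-2/\alpha}$ | $\varepsilon^{-2/\alpha}$ | $\varepsilon^{-2H/\alpha}$ | $\varepsilon^{-2-H(2/\alpha-2)}$ |

#### 1.1.1 Technical Challenges

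Following [6], we control a CPT value by controlling tail probabilities and passing the error through the modulus of $w$. Our allowance for corruption, shrinking active sets and layers that are run with geometrically decreasing frequency have analogues in [6]. We treat an unfinished estimate of an arm as a corrupted sample whose corruption can be reduced at a price.

Two difficulties are new. First, $w$ is neither convex nor differentiable, so there is no variational formula or linearization to exploit. We estimate tail probabilities at random thresholds, and we thin the active set to a size proportional to the *square* of the remaining uncertainty.

Second, $F$ may have atoms, so some thresholds are extremely expensive. Only the *square root* of the cost is small on average. A heavy-tailed random spending cap turns this weak control into a bound on both variance and expected cost.

## 2 Formulation

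### 2.1 Infinite-Armed Bandit Model

Arms are drawn independently, and each has an unobserved value $\mu\sim F$. We write $S(x)=\mathbb P(\mu>x)$. In each round the learner pulls either a new arm or one it has already drawn.

**Assumption 1.** The values lie in $[0,1]$. Given an arm, its pulls are i.i.d. with mean $\mu$ and variance at most $1$.

### 2.2 CPT Value

**Assumption 2.** The weight $w:[0,1]\to[0,1]$ is continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$.

For a bounded variable $X\ge0$, let
$$\rho_w(X)=\int_0^\infty w\big(\mathbb P(X>x)\big)\,dx .$$
Our target is $\rho_w(\mu)=\int_0^1w(S(x))\,dx$.

We compare probabilities in the Hellinger angle. Define
$$\theta(p)=\arcsin\sqrt p,\qquad d(p,q)=|\theta(p)-\theta(q)|,\qquad \omega(s)=\max_{d(p,q)\le s}|w(p)-w(q)| .$$
Subdividing an interval gives $\omega(ks)\le k\,\omega(s)$ for integers $k\ge1$. Since $\omega(\pi/2)=1$, it follows that $\omega(s)\ge s/3$ for $s\le1$.

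Because $|p-q|\le d(p,q)$, an $\alpha$-Hölder weight has $\omega(s)=\mathcal O(s^\alpha)$. The modulus can be much smaller than this. The Tversky–Kahneman weight is
$$w(p)=\frac{p^\nu}{(p^\nu+(1-p)^\nu)^{1/\nu}},$$
with fitted values $\nu=0.61$ and $\nu=0.69$ [2]. For $\nu\in[\frac12,1]$, both $p^\nu=\sin^{2\nu}\theta$ and $(1-p)^\nu=\cos^{2\nu}\theta$ are Lipschitz in $\theta$, and their sum is at least $1$. Hence $\omega(s)=\mathcal O(s)$.

### 2.3 Recursive CPT Values

Consider a Markov decision process with a measurable state space, a finite action set $\mathcal A$ and rewards in $[0,1]$. A simulator call at $(s,z)$ returns an independent draw of the reward $R$ and the next state $s'$. As in dynamic CPT [9], we set $V_0\equiv0$ and
$$Q_h(s,z)=\rho_w\big(R+V_{h-1}(s')\big),\qquad V_h(s)=\max_{z\in\mathcal A}Q_h(s,z).$$
States are anonymous, like arms. Each call returns a new handle for $s'$, which the learner can pass back to the simulator but cannot inspect. This models state spaces too large for a state to be met twice.

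## 3 CPT Estimation at the Noiseless Rate

### 3.1 Readings

Call a reservoir *$(\kappa,J)$-readable*, with $\kappa\ge1$, if the following two conditions hold.

- Drawing an arm costs at most one sample.
- For every arm and every $j\le J$, a randomized procedure uses at most $\kappa4^j$ samples and returns a number within $2^{-j}$ of $\mu$ with probability at least $2/3$.

The procedure may be biased.

Fix an integer $L\ge2$ and an accuracy $\varepsilon\in[\omega(2^{-L}),1]$. Set
$$n=4^L,\qquad J=\lceil\log_2(1/\varepsilon)\rceil+2,\qquad \lambda=10L .$$
Since $\varepsilon\ge2^{-L}/3$, we have $J\le L+4\le3L$.

The *reading* $Y_j$ of an arm is the median of $\lceil c_1L\rceil$ independent runs of the procedure. It is computed once per arm and stored. Each use of $Y_j$ is *charged* $4^j$ units. The constants $c_1,c_2,c_3$ are absolute and are chosen in Appendix B.

### 3.2 Algorithm: `Layered-CPT`

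The first routine estimates the tail probability at one threshold $x$. It tracks the mass $a$ judged to lie above $x$ and the mass $m$ that is still undecided.

> **Algorithm 1: `Probe`$(x,\ell)$**
>
> 1. Set $\eta=2^{-\ell}/5$, $M_\ell=100J^2\lambda4^\ell$, $a=0$ and $m=1$. The pool is the reservoir.
> 2. For stage $j=1,\dots,J$:
>    - Let $b=d(a,a+m)$. If $b\le4\eta$, return $a$.
>    - Draw $k=\lceil M_\ell b^2\rceil$ arms independently from the pool and read $Y_j$ for each.
>    - A draw is *high* if $Y_j>x+2^{-j}$, *low* if $Y_j<x-2^{-j}$, and *undecided* otherwise. Let $k_+$ and $k_0$ count the high and the undecided draws.
>    - Set $a\leftarrow a+mk_+/k$, and then $m\leftarrow mk_0/k$.
>    - Replace the pool by the uniform law on the list of undecided draws.
> 3. Return $a$.

The second routine combines many coarse probes with fewer accurate ones. Let
$$K_\ell=c_2\,2^\ell L^{5/2},\qquad N_\ell=\lceil100L\,4^{L-\ell}K_\ell\rceil,\qquad B=c_3\,nL^7 .$$

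> **Algorithm 2: `Layered-CPT`**
>
> 1. For each layer $\ell=1,\dots,L$, repeat the following $N_\ell$ times independently:
>    - Draw $x$ and $\zeta$ independently and uniformly from $(0,1)$.
>    - Run $P=$ `Probe`$(x,\ell)$ and, independently, $P'=$ `Probe`$(x,\ell-1)$. If $\ell=1$, take $P'=0$ at no charge.
>    - Abandon both probes before any stage that would take their combined charge above $\zeta^{-2}$.
>    - If both finish, with combined charge $C$, record $Z=\sqrt C\,\big(w(P)-w(P')\big)$. Otherwise record $Z=0$.
> 2. Return the sum, over layers, of the average of $Z$ in each layer. If the total charge is ever about to exceed $B$, stop and return $0$.

*Intuition:* At resolution $r$, the undecided mass at a typical threshold is about $r$. Only about $(r/\eta)^2$ undecided arms are needed to divide this mass with error $\eta$, and each costs $r^{-2}$. Every resolution thus costs about $\eta^{-2}$, which is also the cost without noise.

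**Proposition 1.** *Let Assumption 2 hold. On every $(\kappa,J)$-readable reservoir with values in $[0,1]$, Algorithm 2 uses at most $c\,\kappa nL^8$ samples, where $c$ is absolute. With probability at least $0.97$, its output is within $3\varepsilon$ of $\rho_w(\mu)$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n=4^L\ge16$ and $\delta\in(0,\frac12)$. There is an algorithm that makes $\mathcal O\big(n\log^8n\,\log(1/\delta)\big)$ pulls and returns $\hat\rho$ with*
$$\mathbb P\Big(|\hat\rho-\rho_w(\mu)|\le3\,\omega(n^{-1/2})\Big)\ge1-\delta .$$
*The implied constant is absolute.*

Both proofs are in Appendix B.

**Remark 1.** Readability is preserved when a $1$-Lipschitz function is applied to $\mu$. For values in $[-1,1]$, we can therefore treat the gains $\max(\mu,0)$ and the losses $\max(-\mu,0)$ separately. This gives the two-sided CPT value of [6] at the same cost.

### 3.3 Lower Bound

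**Theorem 2.** *Let Assumption 2 hold, and consider any algorithm that makes at most $n/10$ pulls. On some reservoir, it errs by at least $\omega(n^{-1/2})/2$ with probability greater than $1/3$. This holds even if pulls are noiseless.*

The proof is in Appendix C.

**Remark 2.** Theorems 1 and 2 apply to each weight individually, including Prelec's. They agree up to a factor of $6$ in accuracy and a polylogarithmic factor in the number of pulls.

## 4 Planning with Recursive CPT Values

### 4.1 Upper Bound

Proposition 1 asks only for accurate inputs, so its output can serve as the reading procedure one level higher. Let
$$\gamma_H=2+H\Big(\frac2\alpha-2\Big).$$

**Theorem 3.** *Let Assumption 2 hold, with $\omega(s)\le\Lambda s^\alpha$ for some $\alpha\in(0,1]$. For every state $s$ and every $\varepsilon\in(0,1]$, the value $V_H(s)$ can be estimated within $\varepsilon$, with probability at least $2/3$, using at most*
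$$c\,\varepsilon^{-\gamma_H}\log_2^{8H}(2/\varepsilon)$$
*simulator calls. The constant $c$ depends only on $H$, $|\mathcal A|$, $\alpha$ and $\Lambda$.*

The proof is in Appendix D. When $\alpha=1$, the exponent is $2$ for all $H$. This is optimal by Theorem 2, applied to a process that pays a Bernoulli reward at its last step only.

### 4.2 Lower Bound

When $\alpha<1$, the exponent in Theorem 3 grows with the horizon. This growth is unavoidable.

**Theorem 4.** *For each $\alpha\in(0,1)$, there is a weight $w$ satisfying Assumption 2 and $|w(p)-w(q)|\le2|p-q|^\alpha$ with the following property. Fix any $H\ge1$ and any sufficiently small $\varepsilon$. Every algorithm that estimates $V_H(s)$ within $\varepsilon$ with probability at least $2/3$, on all single-action processes, needs at least*
$$c\,\frac{\varepsilon^{-\gamma_H}}{\log^{2H\gamma_H}(1/\varepsilon)}$$
*calls. The constant $c>0$ depends only on $\alpha$ and $H$.*

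*Intuition:* The weight is built from staircases with many steep steps. Random rewards place the tail probabilities at the foot of these steps. A tiny change in the transition law then climbs all the steps at once. The gap in value survives each level almost intact, while the statistical signal shrinks at each level. The proof is in Appendix E.

## 5 Conclusion

Noisy access to a reservoir costs only logarithmic factors for every continuous CPT weight. Under nesting, the optimal exponent over $\alpha$-Hölder weights is $2+H(2/\alpha-2)$. We have not determined the optimal logarithmic powers, the dependence of the constants on $H$, or the horizon-$H$ exponent of each individual weight when $\alpha<1$.

## References

[1] D. Berry, R. Chen, A. Zame, D. Heath, L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.

[2] A. Tversky, D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 1992.

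[3] D. Prelec. The probability weighting function. *Econometrica*, 1998.

[4] Prashanth L.A., C. Jie, M. Fu, S. Marcus, C. Szepesvári. Cumulative prospect theory meets reinforcement learning: prediction and control. *ICML*, 2016.

[5] R. Kolla et al. Bandit algorithms to emulate human decision making using probabilistic distortions. arXiv:1611.10283.

[6] A. Kunisetty, A. Ghosh. Matching markets meet cumulative prospect theory: towards optimal and adversarially robust learning. arXiv:2606.19883.

[7] Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[8] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

[9] K. Lin, S. Marcus. Dynamic programming with non-convex risk-sensitive measures. *American Control Conference*, 2013.

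[10] M. Broadie, Y. Du, C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 2011.

[11] S. Crépey, N. Frikha, A. Louzi, J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

[12] J. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[13] P. Dewasurendra. When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, 2026.

[14] Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

[15] Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986.

[16] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

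[17] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[18] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[19] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[20] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[21] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[22] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

[23] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[24] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 1959.

[25] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

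## Appendix A: Additional Related Work

*Reservoirs and nested simulation:* Spending more samples on arms near a threshold is the idea behind [7, 8, 10, 11, 12]. These works treat tail probabilities, quantiles and a few related functionals. Recent preprints study nested expectations [13, 14], which are linear in $F$, and CVaR [15].

Wang et al. [7] also report $\varepsilon^{-2.5}$ as a lower bound for the trimmed mean. The trimmed mean has a Lipschitz weight. By Theorem 1 and clipping, that bound cannot hold for fully adaptive learners when the two trimming quantiles lie in a known bounded interval. The rates in [8] already point in this direction.

*Planning:* Sparse sampling [16] has an accuracy exponent proportional to the horizon, and its CPT analogue gives the plug-in column of our table. Faster methods are known for risk-neutral planning [17] and for repeatedly nested expectations [18]. Both rely on the linearity of expectation, which $\rho_w$ lacks.

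*Borrowed tools:* The telescoping sum is multilevel Monte Carlo [19], and the random cap is a form of randomized truncation [20]. Resampling the pool is standard in particle methods [21]. The layered races used in [6] originate in [22]. Hellinger moduli go back to [23], and Lemma 1 is a form of Okamoto's inequality [24]. The contraction argument in Appendix E is familiar from broadcasting on trees [25].

## Appendix B: Proofs of Proposition 1 and Theorem 1

**Lemma 1.** *If $k\hat u\sim\mathrm{Bin}(k,u)$, then $\mathbb P(d(\hat u,u)\ge t)\le2e^{-kt^2}$.*

*Proof.* Chernoff's bound controls each tail by $e^{-k\,\mathrm{kl}(q,u)}$, where $q$ is the point on that side with $d(q,u)=t$. If there is no such point, that tail is empty. By Jensen's inequality,
$$\mathrm{kl}(q,u)\ge-2\log\Big(\sqrt{qu}+\sqrt{(1-q)(1-u)}\Big)=-2\log\cos t\ge t^2.\qquad\square$$

**Lemma 2.** *Let $a,m\ge0$ with $a+m\le1$, and let $b=d(a,a+m)$. For all $u,u'\in[0,1]$,*
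$$d(a+mu,\;a+mu')\le2b\,d(u,u').$$

*Proof.* Assume $m>0$, and put $g=m/\sqrt{(a+m)(1-a)}$. Recall that $\theta'(p)=1/(2\sqrt{p(1-p)})$. We have
$$a+mu\ge u(a+m),\qquad 1-a-mu\ge(1-u)(1-a).$$
Therefore $\frac{d}{du}\theta(a+mu)\le g\,\theta'(u)$ on $(0,1)$. For $p\in[a,a+m]$ we also have $p(1-p)\le(a+m)(1-a)$. Integrating $\theta'$ over this interval gives $b\ge g/2$. $\square$

Until the last step of the proof of Proposition 1, we work in an *ideal model*. There, arms are i.i.d. vectors $(\mu,Y_1,\dots,Y_J)$ that satisfy $|Y_j-\mu|\le2^{-j}$ surely.

Fix a threshold $x$. An arm is labelled high or low at the first stage $j$ at which $|Y_j-x|>2^{-j}$. For a fresh arm, define
$$A_j(x)=\mathbb P(\text{high by stage }j),\qquad U_j(x)=\mathbb P(\text{not low by stage }j),$$
with $A_0=0$ and $U_0=1$. Also define
$$W_j(x)=d\big(A_j(x),U_j(x)\big),\qquad G(x)=\sum_{j=1}^J2^jW_{j-1}(x).$$

**Lemma 3.** *We have*
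$$\int_0^1G(x)\,dx\le4\pi J,\qquad 0\le\rho_w(\mu)-\int_0^1w(A_J(x))\,dx\le\varepsilon/2 .$$

*Proof.* A high arm has $\mu>x$, and a low arm has $\mu<x$. Put $r=2^{1-j}$. An arm with $|\mu-x|>r$ is labelled by stage $j$. Hence, for all but countably many $x$,
$$S(x+r)\le A_j(x)\le S(x)\le U_j(x)\le S(x-r).$$
The function $\theta\circ S$ decreases from $\pi/2$ to $0$, so
$$\int_0^1W_j\le\int_{\mathbb R}\big[\theta(S(x-r))-\theta(S(x+r))\big]\,dx=\pi2^{1-j}.$$
Summing proves the first claim. Since $w$ is nondecreasing, the difference in the second claim lies between $0$ and
$$\int_0^1\big[w(S(x))-w(S(x+2^{1-J}))\big]\,dx\le2^{1-J}\le\varepsilon/2.\qquad\square$$

**Lemma 4.** *A complete run of `Probe`$(x,\ell)$ is always charged at most $7M_\ell4^J$. Outside a bad event of probability at most $\frac12\,2^{-J}4^{-L}$, its output $P$ and its charge $C$ satisfy*
$$d\big(P,A_J(x)\big)\le2^{-\ell},\qquad \sqrt C\le\sqrt{8M_\ell}\;G(x).$$

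*Proof.* An executed stage has $b>4\eta$, so $M_\ell b^2\ge1$ and $k\le2M_\ell b^2\le5M_\ell$. Summing the charges $k4^j$ gives the first claim.

For the analysis, continue the process through all $J$ stages without the stopping rule, freezing it if $m=0$. Let $a_i,m_i,\Pi_i$ be the two masses and the pool after stage $i$, and let $b_i=d(a_i,a_i+m_i)$.

Fix $j\le J$. Let $E$ be either the set of arms that are high by stage $j$, or the set of arms that are not low by stage $j$. Define
$$p_i=a_i+m_i\,\Pi_i(E),\qquad 0\le i\le j .$$
For the first choice of $E$, we have $p_0=A_j(x)$ and $p_j=a_j$. For the second, we have $p_0=U_j(x)$ and $p_j=a_j+m_j$.

Consider a stage $i\le j$ with $m_{i-1}>0$. Let $u=\Pi_{i-1}(E)$, and let $\hat u$ be the fraction of the $k$ draws that lie in $E$. Draws labelled high at this stage belong to $E$, and draws labelled low do not. Thus
$$p_{i-1}=a_{i-1}+m_{i-1}u,\qquad p_i=a_{i-1}+m_{i-1}\hat u .$$
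Condition on the earlier stages, including the full vectors of all arms drawn in them. Then $k\hat u\sim\mathrm{Bin}(k,u)$. By Lemmas 1 and 2, with probability at least $1-2e^{-\lambda}$,
$$d(p_i,p_{i-1})\le2b_{i-1}\sqrt{\lambda/k}\le2\sqrt{\lambda/M_\ell}=\eta/J .$$

There are at most $2J^2$ triples $(i,j,E)$. The bad event, that one of these inequalities fails, has probability at most $4J^2e^{-10L}$. This is at most $\frac12\,2^{-J}4^{-L}$, because $J\le3L$ and $L\ge2$. Outside the bad event, the triangle inequality gives, for all $j\le J$,
$$d\big(a_j,A_j(x)\big)\le\eta,\qquad d\big(a_j+m_j,U_j(x)\big)\le\eta. \tag{1}$$

If the probe runs all $J$ stages, (1) bounds its error by $\eta$. If it stops after stage $j<J$, then $b_j\le4\eta$. Since $A_j(x)\le A_J(x)\le U_j(x)$, inequality (1) gives $d(a_j,A_J(x))\le5\eta=2^{-\ell}$.

Finally, if stage $j$ is executed, then $b_{j-1}>4\eta$, and (1) gives
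$$W_{j-1}(x)\ge b_{j-1}-2\eta\ge b_{j-1}/2 .$$
Hence $C\le8M_\ell\sum_j4^jW_{j-1}(x)^2\le8M_\ell\,G(x)^2$. $\square$

**Proof of Proposition 1.** We first ignore the global limit $B$.

*Step 1: the random cap.* Consider one repetition in layer $\ell$. Let $D=w(P)-w(P')$ and $C\ge1$ be the difference and the combined charge that *complete* runs of the two probes would produce. The pair $(D,C)$ is independent of $\zeta$, and
$$Z=\sqrt C\,D\,\mathbf 1\{C\le\zeta^{-2}\}.$$
Since $\mathbb P(\zeta^{-2}\ge t)=t^{-1/2}$ for $t\ge1$,
$$\mathbb EZ=\mathbb ED,\qquad \mathbb EZ^2=\mathbb E\big[D^2\sqrt C\big],\qquad \mathbb E\min(C,\zeta^{-2})\le2\,\mathbb E\sqrt C. \tag{2}$$
The last quantity bounds the expected charge actually incurred.

*Step 2: moments.* Suppose neither probe is bad. Lemma 4 gives $d(P,P')\le4\cdot2^{-\ell}$ for $\ell\ge2$. This also holds for $\ell=1$, because $d\le\pi/2$. Consequently,
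$$|D|\le2^{L-\ell+2}\,\varepsilon,\qquad \sqrt C\le2\sqrt{8M_\ell}\;G(x).$$

The remaining event has probability at most $2^{-J}4^{-L}$. On it, $|D|\le1$ and $\sqrt C\le2^J\sqrt{14M_\ell}$. Its contribution to each of $\mathbb E\sqrt C$ and $\mathbb E[D^2\sqrt C]$ is therefore at most
$$4^{-L}\sqrt{14M_\ell}\le9\varepsilon^2\sqrt{14M_\ell}.$$

Now average over $x$ using Lemma 3, and note that $J\sqrt{M_\ell}=\mathcal O(2^\ell L^{5/2})$. For a large enough absolute constant $c_2$,
$$\mathbb E\sqrt C\le K_\ell,\qquad \mathbb E\big[D^2\sqrt C\big]\le4^{L-\ell}\varepsilon^2K_\ell. \tag{3}$$

*Step 3: accuracy and charge.* By (2), the expectations of the layers telescope to $\mathbb E\,w(P_L)$, where $P_L$ is the output of a complete layer-$L$ probe at a uniform threshold. Lemmas 3 and 4 give
$$\big|\mathbb E\,w(P_L)-\rho_w(\mu)\big|\le\omega(2^{-L})+2^{-J}4^{-L}+\varepsilon/2\le2\varepsilon .$$
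By (2) and (3), the variance of the output is at most
$$\sum_{\ell=1}^L\frac{4^{L-\ell}\varepsilon^2K_\ell}{N_\ell}\le\frac{\varepsilon^2}{100}.$$
Chebyshev's inequality shows that the error is at most $3\varepsilon$ with probability at least $0.99$.

The expected total charge is at most $2\sum_\ell N_\ell K_\ell=\mathcal O(nL^7)$. For a large enough $c_3$, Markov's inequality shows that the limit $B$ is reached with probability at most $0.01$.

*Step 4: real readings.* By Hoeffding's inequality, we can choose $c_1$ so that each reading $Y_j$ misses $\mu$ by more than $2^{-j}$ with probability at most $1/(100B)$. Projecting each reading onto $[\mu-2^{-j},\mu+2^{-j}]$ produces an instance of the ideal model.

The real and ideal runs agree until an inaccurate reading is revealed. At most $B$ readings are revealed, and each uses fresh randomness when it is first computed. The two runs therefore agree with probability at least $0.99$. The overall success probability is at least $0.97$.

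One unit of charge uses $\mathcal O(\kappa L)$ samples, including the cost of drawing arms. The total is $\mathcal O(\kappa nL^8)$. $\square$

**Proof of Theorem 1.** By Chebyshev's inequality, the mean of $3\cdot4^j$ pulls is within $2^{-j}$ of $\mu$ with probability at least $2/3$. The reservoir is thus $(3,J)$-readable for every $J$. Apply Proposition 1 with $\varepsilon=\omega(2^{-L})$, and return the median of $\mathcal O(\log(1/\delta))$ independent runs. $\square$

## Appendix C: Proof of Theorem 2

Choose $p,q$ with $d(p,q)\le n^{-1/2}$ and $|w(p)-w(q)|=\omega(n^{-1/2})$. The reservoirs $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$ have CPT values $w(p)$ and $w(q)$.

An algorithm with $N\le n/10$ pulls sees at most $N$ arms, and we may reveal their values to it. The Hellinger affinity of the two resulting product laws is $\cos^Nd(p,q)$. Their total variation distance is therefore at most
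$$\sqrt{1-\cos^{2N}d(p,q)}\le\sqrt N\,d(p,q)\le\frac1{\sqrt{10}}<\frac13 .$$
An error below $\omega(n^{-1/2})/2$ with probability at least $2/3$ on both reservoirs would force this distance to be at least $1/3$. $\square$

## Appendix D: Proof of Theorem 3

We use induction on the horizon $h$, with constants that may depend on $h,|\mathcal A|,\alpha,\Lambda$. For $h=0$ the value is known, and $\gamma_0=2$.

Fix $h\ge1$ and a pair $(s,z)$. Regard each simulator outcome $(R,s')$ as an arm with value
$$\mu=\frac{R+V_{h-1}(s')}{h}\in[0,1].$$
Then $Q_h(s,z)=h\,\rho_w(\mu)$.

Put $\varepsilon'=\varepsilon/(3h)$ and $J=\lceil\log_2(1/\varepsilon')\rceil+2$. By the induction hypothesis, an arm can be evaluated within $2^{-j}$, with probability at least $2/3$, using $\mathcal O\big(2^{j\gamma_{h-1}}(j+1)^{8(h-1)}\big)$ calls. Since $\gamma_{h-1}\ge2$, the reservoir is $(\kappa,J)$-readable with
$$\kappa=\mathcal O\big(2^{J(\gamma_{h-1}-2)}J^{8(h-1)}\big)=\mathcal O\big(\varepsilon^{-(\gamma_{h-1}-2)}\log_2^{8(h-1)}(2/\varepsilon)\big).$$

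Let $L\ge2$ be the smallest integer with $\Lambda2^{-\alpha L}\le\varepsilon'$. Then $n=\mathcal O(\varepsilon^{-2/\alpha})$ and $L=\mathcal O(\log_2(2/\varepsilon))$. Proposition 1 estimates $Q_h(s,z)$ within $\varepsilon$ using
$$\mathcal O(\kappa nL^8)=\mathcal O\big(\varepsilon^{-(\gamma_{h-1}+2/\alpha-2)}\log_2^{8h}(2/\varepsilon)\big)$$
calls. The exponent here equals $\gamma_h$.

For each action, take the median of $\mathcal O(\log(2|\mathcal A|))$ runs. With probability at least $2/3$, all the medians are within $\varepsilon$ of their targets. Their maximum is then within $\varepsilon$ of $V_h(s)$. The bound on the number of calls holds surely, as the next induction step requires. $\square$

## Appendix E: Proof of Theorem 4

**The weight.** For an integer $i$, let $k=2^i$ and $\beta=k^{1-1/\alpha}$. Choose $i_0\ge2$ so that $\beta\le1/4$ for all $i\ge i_0$. For such $i$, define the disjoint intervals
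$$I_y=\Big[\frac{y+1/2}{k},\ \frac{y+1/2+\beta}{k}\Big],\qquad y=0,\dots,k-1 .$$
Let $v_i$ be the continuous function with $v_i(0)=0$ that has slope $1/\beta$ on these intervals and slope $0$ elsewhere. It rises by $1/k$ on each $I_y$, so $v_i(1)=1$.

Over an interval of length $t\le1/k$, the increment of $v_i$ is at most
$$\min(t/\beta,\,1/k)\le(t/\beta)^\alpha k^{\alpha-1}=t^\alpha .$$
For $t\ge1/k$, the increment is at most $2t\le2t^\alpha$.

Set $w=\sum_{i\ge i_0}q_iv_i$, where the $q_i$ are proportional to $i^{-2}$ and sum to $1$. Then $q_i\ge i^{-2}$. The function $w$ satisfies Assumption 2 and is $\alpha$-Hölder with constant $2$.

**The process.** Fix $i\ge i_0$. Let $\varphi$ be the sum of the increments of $w$ over $I_0,\dots,I_{k-1}$. Then $q_i\le\varphi\le1$.

A state consists of the number $h$ of remaining steps and a hidden type $\sigma\in\{0,1\}$. Write $V_h(\sigma)$ for its value, and let $g_h=V_h(1)-V_h(0)$.

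At $h=1$, the reward is $\frac12\,\mathrm{Bernoulli}(p_\sigma)$, where
$$p_\sigma=\frac{k/2+1/2+\sigma\beta}{k}\in\Big[\frac12,\frac34\Big],$$
and the process then ends. We have $[p_0,p_1]=I_{k/2}$ and $(\beta/k)^\alpha=1/k$. Hence
$$\frac{q_i}{2k}\le g_1=\frac{w(p_1)-w(p_0)}2\le\frac1k .$$

At $h\ge2$, the reward is $g_{h-1}\xi$, where $\xi$ is uniform on $\{0,\dots,k-1\}$. The next type is an independent $\tau\sim\mathrm{Bernoulli}(1/2+\sigma\beta)$. The reward lies in $[0,1]$ provided $0\le g_{h-1}\le1/k$. The reward plus the next value equals
$$V_{h-1}(0)+g_{h-1}(\xi+\tau).$$
For $y=0,\dots,k-1$,
$$\mathbb P(\xi+\tau>y)=\frac{(k-1-y)+1/2+\sigma\beta}{k}.$$
This is the left endpoint of $I_{k-1-y}$ when $\sigma=0$, and its right endpoint when $\sigma=1$. Summing over $y$ gives $g_h=\varphi\,g_{h-1}$. By induction, $0<g_h\le1/k$ for all $h$, and
$$g_H\ge i^{-2H}\,2^{-i-1}. \tag{4}$$

**Information per call.** We compare the laws of the transcript under the two types of the root. The handles form a tree. A call at a state with $h\ge2$ returns a new handle and a reward whose law does not depend on any type. Such a call contributes nothing to the Kullback–Leibler divergence.

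Consider a call at a handle $v$ with $h=1$, and condition on the transcript so far. The learner's own choices contribute factors to the likelihood that do not involve the types. The posterior of the types therefore factorizes over the tree, and the types along the path from the root to $v$ form a Markov chain.

For a child on this path, let $\mathcal L_\tau$ be the likelihood of the rewards seen in its subtree, given that its type is $\tau$. If its parent has type $\sigma$, the child's posterior odds of type $1$ are
$$\frac{(1/2+\sigma\beta)\,\mathcal L_1}{(1/2-\sigma\beta)\,\mathcal L_0}.$$
The logistic function is $\frac14$-Lipschitz. Changing the parent's type therefore changes the child's posterior probability of type $1$ by at most
$$\frac14\log\frac{1+2\beta}{1-2\beta}\le2\beta .$$
In a two-state Markov chain these differences multiply. Changing the root's type thus changes the posterior probability that $v$ has type $1$ by at most $(2\beta)^{H-1}$.

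It follows that the two predictive success probabilities of the call differ by at most $(\beta/k)(2\beta)^{H-1}$. Both lie in $[\frac12,\frac34]$, where $\mathrm{kl}(p,q)\le6(p-q)^2$. By the chain rule, the divergence after $N$ calls is at most
$$6N\,4^{H-1}\,\frac{\beta^{2H}}{k^2}\le2\cdot4^HN\,k^{-\gamma_H}.$$

**Conclusion.** Given a small $\varepsilon$, take the largest $i$ with $i^{-2H}2^{-i-2}>\varepsilon$. Then
$$k\ge\frac{c'}{\varepsilon\log^{2H}(1/\varepsilon)}$$
for some $c'>0$ depending only on $H$, and (4) gives $g_H>2\varepsilon$.

An algorithm that is $\varepsilon$-accurate with probability at least $2/3$ under both root types separates the two laws by total variation at least $1/3$. By Pinsker's inequality, their divergence is at least $2/9$. Therefore
$$N\ge\frac{k^{\gamma_H}}{9\cdot4^H},$$
which is the claimed bound. $\square$
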